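# Minimax Rates for the Volatility Function and Its Derivatives for Diffusion Processes with State-Dependent Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial threshold estimators recover the volatility function of a diffusion with finite variation jumps at the rate known for continuous processes. We determine how far this can be extended when the jumps depend on the state. The process is observed $n$ times with step $\delta$ over a span of order $\delta^{-\tau}$, $\tau\ge0$. The drift is bounded and Lipschitz, and $\sigma^2$ is bounded, bounded away from zero and $\beta$-Hölder with $\beta\ge2$. The jump kernel has activity at most $\alpha<2$ and is $\theta$-Hölder in the state, where $0\le\theta\le1$ and $\theta=0$ means merely measurable. Put $\theta_0=0$ and $\theta_k=\theta$ for $k\ge1$. On the event that the estimated local time at $x$ is at least proportional to the span, the minimax rate for $(\sigma^2)^{(k)}(x)$, $k<\beta$, is

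$$n^{-\frac{\beta-k}{2\beta+1}}\ \vee\ \Big(\frac{\delta}{\log(1/\delta)}\Big)^{(1-\frac\alpha2)\frac{\beta-k}{\beta-\theta_k}},$$

provided that $\tau<1+1/\beta$ or $\alpha\beta>2\theta_k$. This proviso always holds for a fixed span. The lower bound needs only compound Poisson jumps. The upper bound retains the logarithmic gain known for Lévy processes, even when the jump kernel has no regularity in the state.

## 1. Introduction

The way in which volatility changes with the level of a price or an interest rate matters for hedging and for model selection. It is usually studied in the model

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t, \tag{1}$$

observed at times $t_i=i\delta$, $0\le i\le n$, over the span $T=n\delta$. Here $W$ is a Brownian motion and $J$ is a pure jump process. Both the function $\sigma^2$ and its derivatives are of interest.

Without jumps, kernel estimators of $\sigma^2(x)$ were studied by Florens-Zmirou [7] and by Bandi and Phillips [2]. Optimal rates are found in Hoffmann [8] and Chorowski [4]. Bandi and Nguyen [1] allowed jumps with a state-dependent intensity, and Mancini and Renò [12] removed the jumps by a threshold.

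Song and Wang [14] combined the threshold with local polynomial fitting. Their model has finite activity jumps with intensity $\lambda(X_{t-})$, and Lévy jumps with index $\alpha<1$. Their central limit theorems have the same rate as in the continuous case. In their Remarks 3.4 and 3.5 they state extensions to the derivatives of $\sigma^2$ and to $T\to\infty$. It is natural to ask how active the jumps may be, and how long the span may be, before this rate becomes impossible.

The closest answer is due to Jacod and Reiß [9]. For a Lévy process on $[0,1]$ with jump activity $\alpha>1$, they proved that the minimax rate for the constant $\sigma^2$ is $(n\log n)^{-(1-\alpha/2)}$. They asked whether their spectral method keeps this rate for more general processes. Their lower bound concerns constant coefficients, so it gives no information about derivatives. Faster rates are available for stable-like jumps, see Jacod and Todorov [10] and Boniece, Figueroa-López and Zhou [3]. Mies [13] studied estimation in Markov models with state-dependent jump activity. In the time domain, Liu [11] showed that regularity of the jump compensator affects the rates for the volatility of volatility.

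In this paper we find the exact rate for $\sigma^2(x)$ and its derivatives when the jumps depend on the state, under the conditions in the abstract. The reason for the rate is as follows. Jumps of size about $(\delta/\log(1/\delta))^{1/2}$ can imitate a diffusion coefficient of size $\varepsilon=(\delta/\log(1/\delta))^{1-\alpha/2}$. A $\theta$-Hölder intensity lets this hidden variance oscillate with wavelength $h$ and amplitude $\varepsilon h^\theta$, while the smoothness of $\sigma^2$ allows the amplitude $h^\beta$. The two amplitudes agree at $h=\varepsilon^{1/(\beta-\theta)}$, and the error in the $k$th derivative is then $h^{\beta-k}$.

The upper bound is most delicate when the jump kernel is only measurable, since the kernel cannot then be frozen during one step. We show that averaging over the starting points of the increments can replace freezing. To our knowledge, neither the lower bound for derivatives nor this upper bound was known.

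Section 2 collects two facts on total variation. Section 3 gives the model, the estimator and the main results. Section 4 contains the proofs.

## 2. Total variation distance and its properties

We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and $\varphi_v$ for the $N(0,v)$ density.

**1) Two hypotheses.** The following facts are standard. The first is the usual two-point argument (Tsybakov [15], Chapter 2), and the second follows by coupling.

**Lemma 2.1.** *Let $P_0,P_1$ be two laws of the observations, with parameter values $s_0,s_1$. For every estimator $\hat s$ and observable event $B$,*

$$\max_{j=0,1}P_j\big(|\hat s-s_j|\ge|s_0-s_1|/2,\ B\big)\ge\tfrac12\big(P_0(B)-\|P_0-P_1\|\big).$$

*If $P_0,P_1$ are the laws of $n$ steps of Markov chains with the same starting point and kernels $p_0,p_1$, then $\|P_0-P_1\|\le n\sup_y\|p_0(y,\cdot)-p_1(y,\cdot)\|$.*

**2) Characteristic functions.**

**Lemma 2.2.** *Let $\eta,v\in(0,1]$ and $B\ge1$. Suppose that each of two laws $Q_0,Q_1$ on $\mathbb R$ gives mass at most $\eta$ to $\{|y|>B\}$, and is within $\eta$ of a mixture of normal laws with variances at least $v$. If their characteristic functions differ everywhere by at most $D$, then*

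$$\|Q_0-Q_1\|\le C\big(\eta+BD/(\eta\sqrt v)\big).$$

*Proof.* Convolve with $\varphi_{\eta^2v}$. This moves each normal component, and hence each $Q_j$, by at most $C\eta$. By Fourier inversion, the two smoothed densities differ by at most $D/(\eta\sqrt v)$. Each has mass at most $2\eta$ outside $[-2B,2B]$. ∎

**Remark 2.1.** In [9] the increments are independent and have explicit characteristic functions. Here no such formula exists. We shall compare two integral equations for the characteristic functions and then apply Lemma 2.2.

## 3. Setting and main results

Fix $x\in\mathbb R$ and $\tau\ge0$. Let $\delta\to0$, with $n=\lceil\delta^{-1-\tau}\rceil$ and $T=n\delta$. Write $a=\sigma^2$.

In (1), the jump measure has compensator $F(X_{t-},dz)\,dt$ for a measurable kernel $F$. The generator is $\frac12af''+\mathcal Af$, where

$$\mathcal Af(y)=\mu(y)f'(y)+\int\big(f(y+z)-f(y)-z\chi(z)f'(y)\big)F(y,dz).$$

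We take $\chi(z)=1_{\{|z|\le1\}}$ if $\alpha\ge1$, and $\chi=0$ if $\alpha<1$.

Fix $0<a_-<a_+$, $R,A>0$, $\beta\ge2$, $\alpha\in[0,2)$ and $\theta\in[0,1]$. Put $p=\lceil\beta\rceil-1$.

**Assumption 1.** We have $a_-\le a\le a_+$. The functions $\mu,a',\dots,a^{(p)}$ are bounded by $R$, and

$$|\mu(y)-\mu(y')|\le R|y-y'|,\qquad |a^{(p)}(y)-a^{(p)}(y')|\le R|y-y'|^{\beta-p}.$$

**Assumption 2.** For all $y$, $\int(|z|^\alpha\wedge1)F(y,dz)\le A$. If $\theta>0$, then also

$$\int(|z|^\alpha\wedge1)\,|F(y,\cdot)-F(y',\cdot)|(dz)\le A|y-y'|^\theta .$$

**Remark 3.1.** The case $\alpha=0$ is that of finite activity jumps with bounded intensity. The case $\theta=0$ places no continuity condition on the intensity or on the law of the jump sizes.

**Assumption 3.** The kernel $K$ is a Lipschitz probability density supported in $[-1,1]$. It may be one-sided.

Let $\mathcal P$ be the class of all weak solutions of (1) satisfying Assumptions 1 and 2, with any initial law. Estimation at $x$ is possible only if the process spends time near $x$. As in [14], we measure this time by

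$$\hat L=\frac{\delta}{\delta^{1/4}}\sum_{i=0}^{n-1}K\Big(\frac{X_{t_i}-x}{\delta^{1/4}}\Big).$$

Fix $k\in\{0,\dots,p\}$. A rate $r_\delta$ is *attainable* if some estimator $\hat s$ satisfies, for every $\ell>0$,

$$\lim_{M\to\infty}\limsup_{\delta\to0}\ \sup_{P\in\mathcal P}P\big(|\hat s-a^{(k)}(x)|>Mr_\delta,\ \hat L\ge\ell T\big)=0.$$

It is a *lower bound* if, for some $c,\ell>0$,

$$\liminf_{\delta\to0}\ \inf_{\hat s}\sup_{P\in\mathcal P}P\big(|\hat s-a^{(k)}(x)|\ge cr_\delta,\ \hat L\ge\ell T\big)\ge c.$$

It is the *minimax rate* if it is both. With $\theta_0=0$ and $\theta_k=\theta$ for $k\ge1$, put

$$\rho=\log\frac1\delta,\quad \varepsilon=\Big(\frac\delta\rho\Big)^{1-\alpha/2},\quad h_1=n^{-1/(2\beta+1)},\quad h_2=\varepsilon^{1/(\beta-\theta_k)},\quad h=h_1\vee h_2 .$$

**The estimator.** We replace the truncated squares of [14] by the cosine statistics used in [9, 10]. Let $c_0\in(0,1]$ be a small constant depending only on the class, $\tau$ and $k$. Set

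$$U^2=c_0\rho\quad\text{if }\ \frac{1-\alpha/2}{\beta-\theta_k}<\frac{1+\tau}{2\beta+1},\qquad U=1\quad\text{otherwise}.$$

Put $u=U/\sqrt\delta$ and $Z_i=\cos\big(u(X_{t_{i+1}}-X_{t_i})\big)$. For a centre $y$, let $\hat m(y)$ be the intercept in

$$\min_{\gamma_0,\dots,\gamma_p}\sum_{i=0}^{n-1}\Big(Z_i-\sum_{l=0}^p\gamma_l(X_{t_i}-y)^l\Big)^2K\Big(\frac{X_{t_i}-y}{h/U^2}\Big).$$

Define $\hat a(y)=-2U^{-2}\log\hat m(y)$, or $\hat a(y)=0$ if this is undefined. Finally, $\hat a_k$ is the $k$th derivative at $x$ of the polynomial of degree at most $p$ which interpolates $\hat a$ at $x,x+h,\dots,x+ph$.

**Lower bound caused by the jumps.**

**Theorem 1.** *Assume $\beta-\theta_k\ge2-\alpha$, which is automatic if $\theta_k=0$. Let $\mu_0,a_0$ have bounded derivatives of all orders and satisfy Assumption 1 with a smaller $R$ and with $a_-<\inf a_0\le\sup a_0<a_+$.*

*For small $\delta$ there are a smooth function $g\ge0$ and finite symmetric measures $\nu^\pm$, depending on $\delta$, such that the two models started at $x$ with*

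$$(\mu,a,F)=\big(\mu_0,\ a_0+g,\ g(y)\nu^-(dz)\big)\quad\text{and}\quad\big(\mu_0,\ a_0,\ g(y)\nu^+(dz)\big)$$

*belong to $\mathcal P$. Moreover $\|g\|_\infty\to0$, $|g^{(k)}(x)|\ge ch_2^{\beta-k}$ for a constant $c>0$, and the total variation distance between the two laws of $(X_{t_0},\dots,X_{t_n})$ tends to zero. The rate $h_2^{\beta-k}$ is a lower bound, for every $\tau\ge0$.*

**Exact rate.**

**Theorem 2.** *Under Assumptions 1, 2 and 3, suppose that*

$$\tau<1+1/\beta\qquad\text{or}\qquad\alpha\beta>2\theta_k. \tag{2}$$

*Then $h^{\beta-k}$ is the minimax rate for $(\sigma^2)^{(k)}(x)$, and $\hat a_k$ attains it.*

**Corollary 1 (fixed span).** *For $\tau=0$ the minimax rate is*

$$n^{-\frac{\beta-k}{2\beta+1}}\vee(n\log n)^{-(1-\frac\alpha2)\frac{\beta-k}{\beta-\theta_k}} .$$

*The jump-free rate $n^{-(\beta-k)/(2\beta+1)}$ is attainable if and only if $\alpha\le1+(1+2\theta_k)/(2\beta+1)$.*

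**Corollary 2 (long span).** *Let $\tau^*=(1-\alpha/2)(2+1/\beta)-1$. The rate $n^{-\beta/(2\beta+1)}$ for $\sigma^2(x)$ is attainable if $\tau<\tau^*$, and is not attainable if $\tau>\tau^*$.*

*If $\alpha=\theta=0$ and $\tau\ge1+1/\beta$, then $(\delta/\rho)^{(\beta-k)/\beta}$ is a lower bound for the $k$th derivative, and $\delta^{(\beta-k)/\beta-\eta}$ is attainable for every $\eta>0$.*

**Remark 3.2.** Consider the local linear case $\beta=2$ of [14] on a fixed span. The rate $n^{-2/5}$ for $\sigma^2(x)$ extends from $\alpha<1$ to $\alpha\le6/5$, and no further. The rate $n^{-1/5}$ for the slope extends to $\alpha\le(6+2\theta)/5$. Thus regularity of the jump kernel helps for derivatives, but not for the function itself.

**Remark 3.3.** The two models in Theorem 1 have doubly stochastic compound Poisson jumps, as in the finite activity case of [14]. With bounded intensity and $\beta=2$, Corollary 2 shows that the rate $(\delta/T)^{2/5}$ fails once $\tau>3/2$. Beyond that point, a longer span does not improve the exponent. These statements are uniform over $\mathcal P$ and do not contradict a central limit theorem for one fixed law.

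**Remark 3.4.** The use of a signed Lévy measure whose exponent is quadratic on a band of frequencies comes from [9]. For $k=0$, $\tau=0$ and constant coefficients, Theorem 1 is essentially their result. Theorem 2 with $\theta=0$ answers their question on the spectral method for the present pointwise Markov problem. We make no claim for path-dependent jump compensators.

**Remark 3.5.** The estimator uses the parameters of the class. When (2) fails we do not determine the exact rate, although Corollary 2 gives its exponent for $\theta=0$.

## 4. The proof of main results

Constants $C,c>0$ may change from line to line and are uniform over $\mathcal P$. We write $\lesssim$ for an inequality up to such a constant, $O(\delta^\infty)$ for a quantity that is $O(\delta^q)$ for every $q$, and $E_i$ for expectation given $\mathcal F_{t_i}$. Throughout, $\delta$ is small. Put $\bar\alpha=\alpha\vee1$ and $b=\delta^{1-\alpha/2}$.

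When $\alpha<1$, compensating the jumps of size at most one changes the drift by at most $A$. Hence, for every $\alpha$, splitting the jumps at size $s\in(0,1]$ gives

$$|\mathcal Af|\lesssim s^{2-\bar\alpha}\|f''\|_\infty+s^{1-\bar\alpha}\|f'\|_\infty+s^{-\bar\alpha}\|f\|_\infty. \tag{3}$$

Removing the jumps larger than one and using the Itô isometry gives

$$E\big[(X_{t+s}-X_t)^2\wedge1\mid\mathcal F_t\big]\lesssim s. \tag{4}$$

We first present some lemmas. In them, $w$ is a fixed Lipschitz function with compact support, and $c_1\in(0,1/4]$ is fixed.

**Lemma 4.1.** *For $y\in\mathbb R$, $0<r\le1$ and $t\le T$,*

$$E\Big[\int_t^T1_{\{|X_s-y|\le r\}}ds\ \Big|\ \mathcal F_t\Big]\lesssim rT.$$

*If also $r\ge\sqrt\delta$, then $\sum_{i<n}P(|X_{t_i}-y|\le r)\lesssim nr$, and*

$$E\Big|\delta\sum_{i<n}w\Big(\frac{X_{t_i}-y}r\Big)-\int_0^Tw\Big(\frac{X_s-y}r\Big)ds\Big|\lesssim T\sqrt\delta. \tag{5}$$

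*Proof.* Let $\omega$ be an even continuous density supported in $[-2,2]$ and positive on $[-1,1]$. Let $f$ be the compactly supported function with $f''(y+z)=r^{-1}\omega(z/r)-\omega(z)$. Then $f$ and $f'$ are bounded and $f''\ge-C$, so $\mathcal Af\ge-C$. Itô's formula gives the first claim, since $T\ge1$.

Suppose $|X_{t_i}-y|\le r$. By (4), for each $s\in[t_i,t_{i+1}]$ we have $|X_s-y|\le Cr$ with conditional probability at least $1/2$. This gives the second claim.

For (5) we may assume $w\ge0$. Write $w_s=w((X_s-y)/r)$. For $s<t\le s+\delta$, (4) gives

$$E(w_s-w_t)^+\lesssim P(|X_s-y|\le Cr)\sqrt\delta/r.$$

Apply this to the pairs $(t_i,s)$ to bound the left Riemann sum minus the integral from above. Apply it to the pairs $(s,t_{i+1})$ to bound the integral minus the right Riemann sum from above. The two sums differ by $O(\delta)$. ∎

**Lemma 4.2.** *If $\delta^{1/2-c_1}\le r\le\delta^{c_1}$ and $|y-x|\le\delta^{c_1}$, then*

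$$E\Big|\frac1{nr}\sum_{i<n}w\Big(\frac{X_{t_i}-y}r\Big)-\frac{\hat L}T\int w\Big|\lesssim\delta^c .$$

*Proof.* First suppose $\int w=0$. Let $f''(z)=r^{-1}w((z-y)/r)$, with $f$ vanishing near $-\infty$. Then $|f|\lesssim r$, and $f'$ is bounded and supported within $Cr$ of $y$.

Near $y$ we use (3) with $s=r$. Away from $y$, only jumps of size at least $|z-y|/2$ contribute to $\mathcal Af(z)$. Therefore

$$|\mathcal Af(z)|\lesssim r\big((r+|z-y|)\wedge1\big)^{-\bar\alpha}.$$

By Lemma 4.1, $E\int_0^T|\mathcal Af(X_s)|ds\lesssim T\rho r^{2-\bar\alpha}$. The martingale part of $f(X)$ has variance at most $CTr^{2-\bar\alpha}$. Also $a=a(y)+O(r)$ on the support of $f''$. Itô's formula and (5) now give

$$E\Big|\frac1n\sum_{i<n}f''(X_{t_i})\Big|\lesssim\frac{\sqrt\delta}r+r+\rho r^{2-\bar\alpha}+r^{1-\bar\alpha/2}\lesssim\delta^c.$$

The constant depends on $w$ only through its support and Lipschitz constant.

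In general, this estimate allows us to replace $w$ by $K\int w$. It also allows us to change the bandwidth by a factor of at most two, or to move the centre by at most one bandwidth. We increase the bandwidth to $\delta^{c_1}$, move the centre to $x$, and decrease the bandwidth to $\delta^{1/4}$. This takes $O(\rho)$ operations. ∎

**Lemma 4.3.** *For $0<r\le1$, the conditional law of $X_{t+r}$ given $\mathcal F_t$ is within $Cr^{1-\bar\alpha/2}$ of $N(X_t,a(X_t)r)$ in total variation.*

*Proof.* We use the first step of Levi's parametrix method. For continuous $f$ with $|f|\le1$, put

$$H_s(y)=\int\varphi_{a(z)s}(z-y)f(z)\,dz.$$

Then $H_s\to f$ locally uniformly as $s\to0$, and $|\partial_y^jH_s|\lesssim s^{-j/2}$ for $j\le2$. Since $a$ is Lipschitz,

$$\big|\tfrac12a(y)H_s''(y)-\partial_sH_s(y)\big|\le\tfrac12\int|a(y)-a(z)|\,|\varphi''_{a(z)s}(z-y)|\,dz\lesssim s^{-1/2}.$$

By (3) with splitting size $\sqrt s$, $|\mathcal AH_s|\lesssim s^{-\bar\alpha/2}$. Itô's formula for $H_{r-s}(X_{t+s})$ yields

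$$\big|E[f(X_{t+r})\mid\mathcal F_t]-H_r(X_t)\big|\lesssim r^{1-\bar\alpha/2}.$$

Finally, $\int|\varphi_{a(z)r}-\varphi_{a(y)r}|(z-y)\,dz\lesssim\sqrt r$. ∎

In the next two lemmas, $1\le U^2\le\rho$ and $u=U/\sqrt\delta$. Define

$$\psi(y)=\int\big(e^{iuz}-1-iuz\chi(z)\big)F(y,dz).$$

The integrand is $O(u^\alpha(|z|^\alpha\wedge1))$. Hence

$$\operatorname{Re}\psi\le0,\qquad\delta|\psi|\lesssim bU^\alpha,\qquad\delta|\psi(y)-\psi(y')|\lesssim bU^\alpha|y-y'|^\theta. \tag{6}$$

Also define

$$\Xi_i=\int_0^\delta e^{-a(X_{t_i})u^2(\delta-s)/2}\,\psi(X_{t_i+s})\,e^{iu(X_{t_i+s}-X_{t_i})}\,ds.$$

**Lemma 4.4.** *Let $y=X_{t_i}$. If $\theta>0$, then*

$$E_iZ_i=e^{-a(y)U^2/2}\operatorname{Re}e^{\delta\psi(y)}+O\big(\rho^C(\delta^{1/\bar\alpha}+b\delta^{\theta/2})\big).$$

*If $\theta=0$, then*

$$E_iZ_i=e^{-a(y)U^2/2}+\operatorname{Re}E_i\Xi_i+O(\rho^C\delta^{1/\bar\alpha}).$$

*Proof.* Let $\psi_0=\psi(y)$ if $\theta>0$, and $\psi_0=0$ otherwise. Put $q=-a(y)u^2/2+\psi_0$ and $D_s=X_{t_i+s}-y$. Itô's formula shows that $E_ie^{iuD_\delta}-e^{q\delta}$ equals

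$$\int_0^\delta e^{q(\delta-s)}E_i\Big[e^{iuD_s}\Big\{-\frac{u^2}2\big(a(y+D_s)-a(y)\big)+iu\mu(y+D_s)+\psi(y+D_s)-\psi_0\Big\}\Big]ds.$$

If $\theta=0$, the terms in $\psi$ give $E_i\Xi_i$. If $\theta>0$, they give $O(bU^\alpha\delta^{\theta/2})$ by (4) and (6).

Since $\beta\ge2$, we have $a(y+D)-a(y)=a'(y)\sin D+O(D^2\wedge1)$. Also $\mu(y+D)=\mu(y)+O(|D|\wedge1)$. By (4), the two remainders contribute $O(U^2\delta)$. It remains to consider

$$I_s=E_i\Big[e^{iuD_s}\Big\{-\frac{u^2}2a'(y)\sin D_s+iu\mu(y)\Big\}\Big],\qquad|I_s|\lesssim U^2\delta^{-1/2}.$$

Write $D_s=D_s^0+D_s^1$, where $D_s^0=\sigma(y)(W_{t_i+s}-W_{t_i})$. We claim that $E_i(|D_s^1|\wedge1)\lesssim\delta^{1/\bar\alpha}$. The drift and the change in $\sigma$ contribute $O(\delta)$. The jumps contribute $O(\delta)$ if $\alpha<1$. If $\alpha\ge1$, they contribute $O(\delta^{1/\alpha})$, by using the $L^2$ bound for jumps below $\delta^{1/\alpha}$ and the $L^1$ bound for those between $\delta^{1/\alpha}$ and one. A larger jump occurs with probability $O(\delta)$.

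The real part of $I_s$ involves only the odd functions $\sin(uD)$ and $\sin D\cos(uD)$. Both have mean zero at $D=D_s^0$. Replacing $D_s^0$ by $D_s$ changes them by at most

$$2u(|D_s^1|\wedge1)\qquad\text{and}\qquad2(1+u|D_s^0|)(|D_s^1|\wedge1),$$

respectively. The event $|D_s^0|>\rho\sqrt\delta$ contributes $O(\delta^\infty)$. Thus $\delta|\operatorname{Re}I_s|\lesssim\rho^C\delta^{1/\bar\alpha}$.

Finally, $|e^{q(\delta-s)}|\le1$ and $|\operatorname{Im}e^{q(\delta-s)}|\le\delta|\psi_0|$. So $\operatorname{Im}I_s$ contributes to the real part only if $\theta>0$, and then by at most $\rho^Cb\sqrt\delta\le\rho^Cb\delta^{\theta/2}$. ∎

The direct bound $|\Xi_i|\lesssim bU^\alpha$ is too weak when $U^2\asymp\rho$, because the signal $e^{-aU^2/2}$ is then polynomially small. The next lemma shows that the same Gaussian factor appears in the jump term after averaging.

**Lemma 4.5.** *Let $\delta^{1/2-c_1}\le r\le\delta^{c_1}$, $y\in\mathbb R$ and $w_i=w((X_{t_i}-y)/r)$. Then*

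$$\frac1{nr}E\Big|\sum_{i<n}w_iE_i\Xi_i\Big|\lesssim bU^\alpha\big(e^{-a(y)U^2/2}+\delta^c\big),$$

*where $c>0$ depends only on $c_1$ and $\alpha$.*

*Proof.* We may assume $w\ge0$. Put

$$\kappa(z)=\int_0^\delta e^{-a(y)u^2(\delta-s)/2}e^{iuz}\varphi_{a(y)s}(z)\,ds,\qquad G(v)=\int\psi(v+z)\kappa(z)\,dz.$$

Then

$$\int\kappa=\delta e^{-a(y)U^2/2},\qquad\int|\kappa|\le\delta,\qquad\int|z\kappa(z)|\,dz\lesssim\delta^{3/2},\qquad|G|\lesssim bU^\alpha.$$

If $w_i\ne0$, then $|a(X_{t_i})-a(y)|\lesssim r$. Lemma 4.3 therefore gives $E_i\Xi_i=G(X_{t_i})+O(bU^\alpha\delta^c)$. By Lemma 4.1, it suffices to bound $\sum w_iG(X_{t_i})$.

Let $m=\lceil\delta^{-c_1}\rceil$. For $v\asymp m\delta$,

$$\Big\|\kappa*\varphi_v-\varphi_v\int\kappa\Big\|_{L^1}\le\|\varphi_v'\|_{L^1}\int|z\kappa(z)|\,dz\lesssim\frac\delta{\sqrt m}.$$

Applying Lemma 4.3 over the time $m\delta$, we obtain

$$|E_iG(X_{t_{i+m}})|\lesssim bU^\alpha\big(e^{-a(y)U^2/2}+m^{-1/2}+(m\delta)^{1-\bar\alpha/2}\big). \tag{7}$$

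Next we shift the weights by $m$ steps. The sum $\sum_{i<n-m}(w_{i+m}-w_i)$ telescopes to $O(m)$. Hence, by (4) and Lemma 4.1,

$$E\sum_{i<n-m}|w_{i+m}-w_i|=2E\sum_{i<n-m}(w_i-w_{i+m})^++O(m)\lesssim nr\,\frac{\sqrt{m\delta}}r+m\lesssim nr\,\delta^c.$$

We may thus replace $\sum_{i<n}w_iG(X_{t_i})$ by $\sum_{i<n-m}w_iG(X_{t_{i+m}})$.

The variables $w_i\big(G(X_{t_{i+m}})-E_iG(X_{t_{i+m}})\big)$ are martingale differences along each residue class modulo $m$. Their sum has $L^2$ norm at most $CbU^\alpha\sqrt{mnr}$, and $m/(nr)\lesssim\delta^{1/2}$. Together with (7), this proves the lemma. ∎

**Lemma 4.6.** *Let $X_0=x$ and $\mu(y)=-\frac R2\tanh(y-x)$. Suppose that $F(y,dz)=g(y)\nu(dz)$, where $\nu$ is symmetric and $\|g\|_\infty\int z^2\nu(dz)\to0$. The case $F=0$ is allowed. Then there are $\ell,c>0$ such that $P(\hat L\ge\ell T)\ge c$ for small $\delta$.*

*Proof.* Put $r=\delta^{1/4}$ and $\Lambda=\int_0^Tr^{-1}K((X_s-x)/r)\,ds$. Let $f$ be convex with minimum zero, with $f''(y)=2r^{-1}K((y-x)/r)$ and $f'(\pm\infty)=\pm1$. Then $f(x)\le2r$, and

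$$\mu(y)f'(y)\le-c(|y-x|\wedge1)+Cr.$$

The jump part of $\mathcal Af(y)$ equals $g(y)\int z^2\int_0^1(1-s)f''(y+sz)\,ds\,\nu(dz)$. By Lemma 4.1, its expected integral along the path is $o(T)$. The same lemma gives $E\int_0^T(|X_s-x|\wedge1)\,ds\ge cT$.

Itô's formula and $Ef(X_T)\ge0$ now imply $E\Lambda\ge cT$. The conditional bound in Lemma 4.1 gives $E\Lambda^2\lesssim T^2$. The claim follows from the Paley–Zygmund inequality and (5). ∎

### 4.1. The proof of Theorem 1

**First step: the two models.** Let $N,M\ge1$ be large integers, to be fixed in the third step. Put $V=\sqrt{M\rho}$ and $\zeta=\sqrt\delta/V$.

Choose a real even Schwartz function $\Phi$ whose Fourier transform $\hat\Phi$ equals one on $[-1,1]$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of the measure $\frac12\zeta^{-3}\Phi''(z/\zeta)\,dz$. Then

$$\int(\cos\xi z-1)(\nu^+-\nu^-)(dz)=-\frac{\xi^2}2\hat\Phi(\zeta\xi),\qquad\int|z|^s\nu^\pm(dz)\le C_s\zeta^{s-2}\quad(s\ge0). \tag{8}$$

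For a small constant $c_2>0$, take $g=c_2\varepsilon$ if $k=0$. If $k\ge1$, take

$$g(y)=c_2h_2^\beta\Big(1+\cos\Big(\frac{y-x}{4Nh_2}-\frac{k\pi}2\Big)\Big).$$

In both cases $|g^{(k)}(x)|\asymp h_2^{\beta-k}$.

The supremum and the $\theta$-Hölder constant of $g$ are $O(c_2\varepsilon)$, while $\zeta^{\alpha-2}=M^{1-\alpha/2}/\varepsilon$. The derivatives and the Hölder constant of $g$ that occur in Assumption 1 are $O(c_2)$. So both models belong to $\mathcal P$ if $c_2$ is chosen small after $M$ and $N$. They are well-defined Markov processes, since their coefficients are smooth and their jump intensities are bounded for each $\delta$.

Call them model $0$ and model $1$, in the order of the theorem.

**Second step: one-step characteristic functions.** Fix a starting point $y$. Put

$$Y_t=(X_{\delta t}-y)/\sqrt\delta\quad(0\le t\le1),\qquad a_*=a_0(y).$$

All estimates below are uniform in $y$. By (8) and the Burkholder inequality for jump martingales, every moment of $Y_t$ is bounded uniformly in $\delta$ and $t$.

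In model $j$, the generator of $Y$ multiplies $e^{i\xi v}$ by

$$-a_*\xi^2/2+\sum_{l=1}^3d_l(v)s_l^j(\xi).$$

Here

$$d_1(v)=a_0(y+\sqrt\delta v)-a_*,\qquad d_2(v)=\sqrt\delta\,\mu_0(y+\sqrt\delta v),\qquad d_3(v)=g(y+\sqrt\delta v),$$

and $s_1^j(\xi)=-\xi^2/2$, $s_2^j(\xi)=i\xi$. By (8), $|s_3^j(\xi)|\lesssim\xi^2$ and

$$s_3^1(\xi)-s_3^0(\xi)=\frac{\xi^2}2\big(1-\hat\Phi(\xi/V)\big).$$

Thus all the symbols of the two models agree for $|\xi|\le V$.

Let $f_t^j(\xi)=E_je^{i\xi Y_t}$, where in this step $E_j$ is the expectation in model $j$. We claim that there are complex measures $\pi_l$, not depending on $j$, such that

$$E_j\big[d_l(Y_t)e^{i\xi Y_t}\big]=\int f_t^j(\xi+\eta)\,\pi_l(d\eta)+O(\delta^\infty) \tag{9}$$

uniformly in $\xi$ and $t$. These measures are supported in $[-V/(4N),V/(4N)]$ and have total variation $O(\delta^{c_3})$, where $c_3=\frac14\wedge(1-\frac\alpha2)$.

For $l=3$ this holds exactly, because $d_3$ is a trigonometric polynomial. When $k\ge1$ its frequencies are $0$ and $\pm\sqrt\delta/(4Nh_2)$. The condition $\beta-\theta_k\ge2-\alpha$ gives $h_2\ge\sqrt{\delta/\rho}$, so these lie in the required interval.

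For $l=1,2$, multiply $d_l$ by a smooth compactly supported function of $\delta^{1/4}v$ which equals one near zero. By the moment bounds, this changes the left side of (9) by $O(\delta^\infty)$. As a function of $\delta^{1/4}v$, the product has each derivative of order $O(\delta^{1/4})$. Its Fourier transform in $v$ therefore has $L^1$ norm $O(\delta^{1/4})$, of which only $O(\delta^\infty)$ lies outside $[-1,1]$. Its restriction to $[-1,1]$ gives $\pi_l$.

Define $f_t^*(\xi)=e^{-a_*\xi^2t/2}$ and

$$(\mathcal K_jf)_t(\xi)=\int_0^te^{-a_*\xi^2(t-s)/2}\sum_{l=1}^3s_l^j(\xi)\int f_s(\xi+\eta)\,\pi_l(d\eta)\,ds.$$

We have

$$\sup_\xi\int_0^1(|\xi|+\xi^2)e^{-a_-\xi^2s/4}\,ds\lesssim1. \tag{10}$$

Hence $\mathcal K_j$ has norm $O(\delta^{c_3})$ for the supremum over $(t,\xi)$. Itô's formula, (9) and (10) give $f^j=f^*+\mathcal K_jf^j+O(\delta^\infty)$. Since $|f^j|\le1$, iteration yields

$$f^j=\sum_{m=0}^{N-1}\mathcal K_j^mf^*+O(\delta^{Nc_3}).$$

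At frequency $\xi$, each term of this sum involves only frequencies within $V/4$ of $\xi$. If $|\xi|\le V/2$, the sums for $j=0$ and $j=1$ are therefore equal.

If $|\xi|>V/2$, every frequency involved has modulus at least $V/4$. Split each Gaussian factor into two equal factors. At $t=1$ the time intervals have total length one, so the first halves have product at most $e^{-a_-V^2/64}$. The second halves are integrated using (10). We conclude that

$$\sup_\xi|f_1^0(\xi)-f_1^1(\xi)|\lesssim\delta^{Nc_3}+\delta^{a_-M/64}. \tag{11}$$

**Third step: total variation.** Let $q=\tau+2$ and $r=\delta^{q/(1-\bar\alpha/2)}$. Apply Lemma 4.3 to the time interval $[\delta(1-r),\delta]$. It shows that, in either model, the law of $Y_1$ is within $C\delta^q$ of a mixture of normal laws with variances at least $a_-r$. Conditioning just before the final time in this way is familiar from Debussche and Fournier [6].

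We now use Lemma 2.2 with $\eta=C\delta^q$, $v=a_-r$ and $B=\delta^{-1}$. The exponents in these quantities do not depend on $M$ or $N$. By (11), we can fix $M$ and $N$ so large that the two one-step laws differ by $O(\delta^q)$, uniformly in $y$. By Lemma 2.1, the laws of the observations differ by $O(n\delta^q)=O(\delta)$.

For the last assertion, choose $a_0=(a_-+a_+)/2$ and $\mu_0(y)=-\frac R2\tanh(y-x)$. Since $\|g\|_\infty\int z^2\nu^-(dz)\lesssim\varepsilon$, Lemma 4.6 applies to model $0$. Lemma 2.1 with $B=\{\hat L\ge\ell T\}$ shows that $h_2^{\beta-k}$ is a lower bound. ∎

### 4.2. The proof of Theorem 2

Condition (2) is equivalent to $h^\beta\ge\delta^{1-c}$ for some $c>0$. Since $\beta\ge2$, it implies $h\ge\delta^{(1-c)/2}$.

**First step: the upper bound.** Replacing $\theta$ by $\theta_k$ can only enlarge the class. We may therefore assume $\theta=\theta_k$, so that $\theta>0$ only if $k\ge1$. The symbol $O_P$ will refer to bounds in probability on $\{\hat L\ge\ell T\}$ which are uniform over $\mathcal P$.

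Put $r=h/U^2$ and $\eta=\delta^{1/\bar\alpha}+b\delta^{\theta/2}1_{\{\theta>0\}}$. We first note that

$$\eta\lesssim\delta^ch^\beta,\qquad bU^{\alpha-2}h^\theta\lesssim h^\beta. \tag{12}$$

If $\alpha\le1$, the bound for $\delta^{1/\bar\alpha}$ follows from (2). If $\alpha>1$, it follows from $h^\beta\ge\varepsilon^2$ and $1/\alpha>2-\alpha$. The bound for $b\delta^{\theta/2}$ follows from $h^\beta\ge\varepsilon h^\theta$ and $h\ge\delta^{(1-c)/2}$. The second inequality in (12) follows from the definition of $U$.

Fix one of the nodes $y=x+jh$. Put $z_i=(X_{t_i}-y)/r$ and

$$S=\Big(\frac1{nr}\sum_{i<n}K(z_i)z_i^{l+l'}\Big)_{0\le l,l'\le p}.$$

For small $c_1$, Lemmas 4.2 and 4.5 apply to this centre and bandwidth. By Lemma 4.2, $S$ differs by $o_P(1)$ from $\hat L/T$ times the positive definite matrix $\big(\int K(z)z^{l+l'}dz\big)$. Thus $S^{-1}=O_P(1)$.

Let $\Gamma(v)=e^{-a(v)U^2/2}$. Let $B(v)=\operatorname{Re}e^{\delta\psi(v)}$ if $\theta>0$, and $B=1$ if $\theta=0$. By (6),

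$$B=1+o(1),\qquad|B(v)-B(v')|\lesssim bU^\alpha|v-v'|^\theta.$$

Let $\Pi$ be the Taylor polynomial of $\Gamma$ at $y$ of degree $p$. For $|v-y|\le r$ we have $\Gamma(v)\asymp\Gamma(y)$, and the chain rule gives

$$|\Gamma(v)-\Pi(v)|\lesssim\Gamma(y)U^{2p+2}r^\beta\le\Gamma(y)U^2h^\beta .$$

Local polynomial fitting reproduces polynomials. Hence $\hat m(y)-B(y)\Gamma(y)$ is the first coordinate of $S^{-1}Q$, where

$$Q_l=\frac1{nr}\sum_{i<n}K(z_i)z_i^l\big(Z_i-B(y)\Pi(X_{t_i})\big),\qquad0\le l\le p.$$

The weights in $Q_l$ are adapted. By Lemma 4.1, the martingale differences $Z_i-E_iZ_i$ contribute $O((nr)^{-1/2})$ in $L^2$. We bound the conditional means by Lemma 4.4, together with Lemma 4.5 when $\theta=0$. This gives

$$E|Q_l|\lesssim\Gamma(y)\big(U^2h^\beta+bU^\alpha h^\theta\big)+(nr)^{-1/2}+\rho^C\eta+bU^\alpha\delta^c1_{\{\theta=0\}}.$$

If $U=1$, then $(nr)^{-1/2}\lesssim h^\beta$ and $\Gamma(y)\asymp1$. If $U^2=c_0\rho$, then $h$ exceeds $h_1$ by a positive power of $1/\delta$, so $(nr)^{-1/2}\lesssim\delta^ch^\beta$. In this case $\Gamma(y)\ge\delta^{c_0a_+/2}$. None of the exponents $c$ depends on $c_0$, so we can fix $c_0$ with $c_0a_+$ smaller than all of them. In both cases, (12) gives

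$$E|Q_l|\lesssim\Gamma(y)U^2h^\beta .$$

It follows that $\hat m(y)=B(y)\Gamma(y)\big(1+O_P(U^2h^\beta)\big)$, where $U^2h^\beta\to0$. We take logarithms and use

$$U^{-2}|\log B(y)-\log B(x)|\lesssim bU^{\alpha-2}h^\theta\lesssim h^\beta.$$

At every node we obtain

$$\hat a(y)=a(y)-2U^{-2}\log B(x)+O_P(h^\beta).$$

The middle term is zero if $k=0$. If $k\ge1$, it is the same at all nodes and disappears on differentiation. At the nodes, $a$ differs by $O(h^\beta)$ from its Taylor polynomial at $x$. Interpolation with spacing $h$ therefore gives $\hat a_k-a^{(k)}(x)=O_P(h^{\beta-k})$.

**Second step: the lower bound.** Suppose first that $U^2=c_0\rho$, so that $h=h_2$. Then $h_2\ge\delta^{(1-c)/2}$, which implies $\beta-\theta_k>2-\alpha$. Theorem 1 applies.

Otherwise $h\asymp h_1$, and we use the usual two-point construction without jumps. Let $P_0$ be the diffusion of Lemma 4.6 with $a_0=(a_-+a_+)/2$ and $F=0$. Let $P_1$ have the same drift and starting point, and

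$$a_1(y)=a_0+c_4h_1^\beta\,\omega\big((y-x)/h_1\big).$$

Here $\omega$ is smooth, is supported in $[-1,1]$, and satisfies $\omega^{(k)}(0)=1$. For small $c_4$ both models belong to $\mathcal P$. Their $k$th derivatives at $x$ differ by $c_4h_1^{\beta-k}$.

The Lamperti transform and Girsanov's theorem give the following formula for the transition density of a smooth diffusion (Dacunha-Castelle and Florens-Zmirou [5]):

$$p_\delta(y,z)=\frac{\sigma(y)^{1/2}}{\sigma(z)^{3/2}}\ \varphi_\delta\Big(\int_y^z\frac{dv}{\sigma(v)}\Big)\exp\Big(\int_y^z\frac{\mu(v)}{a(v)}\,dv+O(\delta)\Big).$$

The $O(\delta)$ term comes from a Brownian bridge integral. It depends only on $a_\pm$ and on bounds for $\mu,\mu',a',a''$, which are uniform here because $\beta\ge2$. Therefore the transition densities of the two models satisfy

$$\Big|\log\frac{p^1_\delta}{p^0_\delta}(y,z)\Big|\lesssim(c_4h_1^\beta+\delta)\Big(1+\frac{(z-y)^2}\delta\Big).$$

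The same formula shows that $p^0_\delta$ has Gaussian tails. Using $e^t-1-t\le t^2e^{|t|}$, we see that the one-step Kullback–Leibler divergence is $O((c_4h_1^\beta+\delta)^2)$.

Let $P'$ be the law of the chain which uses $p^1_\delta$ from points within $2h_1$ of $x$, and $p^0_\delta$ elsewhere. From the other points, the two diffusions can be coupled to agree unless they move by $h_1$ within time $\delta$. This has probability $O(\delta^\infty)$, so $\|P'-P_1\|\to0$. By Lemma 4.1 and $h_1^\beta\gtrsim\delta^{1-c}$,

$$\mathrm{KL}(P_0,P')\lesssim nh_1(c_4h_1^\beta+\delta)^2\lesssim c_4^2+o(1).$$

Pinsker's inequality gives $\|P_0-P_1\|\le Cc_4+o(1)$. For small $c_4$, Lemmas 2.1 and 4.6 show that $h_1^{\beta-k}$ is a lower bound. ∎

### 4.3. The proof of Corollaries 1 and 2

For $\tau=0$, condition (2) holds and $\delta\asymp1/n$. Moreover, $h_2\lesssim h_1$ if and only if $(1-\alpha/2)(2\beta+1)\ge\beta-\theta_k$. This proves Corollary 1.

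If $k=0$ and $\tau<\tau^*$, then (2) holds and $h=h_1$, so Theorem 2 applies. If $\tau>\tau^*$, then $\varepsilon/h_1^\beta\to\infty$, so Theorem 1 excludes the rate $h_1^\beta$.

Finally, let $\alpha=\theta=0$ and $\tau\ge1+1/\beta$. The lower bound is given by Theorem 1. The class is contained in the class with index $\alpha'$ for every $\alpha'\in(0,1)$, and (2) holds for that class. Theorem 2 with $\alpha'$ small gives the upper bound. ∎
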